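\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\db}{d^{\mathrm{b}}}
\newcommand{\Cc}{C^\star_{\mathrm{clipped}}}
\newcommand{\dmin}{d^\star_{\min}}

\title{Minimax Rates and a Phase Transition for Offline Discounted\\ Reinforcement Learning under Recursive Entropic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax error of offline reinforcement learning in tabular discounted Markov decision processes under the recursive entropic risk measure, for either sign of the risk parameter $\beta$. With $S$ states, effective horizon $H=1/(1-\gamma)$, single-policy clipped concentrability $C$ and $N$ samples, this error is of order $H(SCH/N)^{1/p}$ for an explicit exponent $p=p(\beta,\gamma)$. The exponent equals $2$ exactly when $|\beta|$ is at most a threshold $\beta_c(\gamma)$, which we find in closed form and which behaves as $(\frac32+\log 4)(1-\gamma)$ when $\gamma\to1$. Past the threshold, $p$ is of order $|\beta|H$. The best previous upper bound contains the inverse of the smallest optimal occupancy $\dmin$, and its authors asked whether this factor can be removed. Our results show that it can be removed, at rate $\varepsilon^{-2}$, if and only if $|\beta|\le\beta_c(\gamma)$. We also find the sharp dependence on $\dmin$ above the threshold. One model-based algorithm attains all these rates. The lower bounds require $S$ to be at least of order $\log^2N$.
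\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be computed from logged transitions. When the objective is the expected discounted return, the tabular problem is well understood: about $SCH^3/\varepsilon^2$ samples are necessary and sufficient to find an $\varepsilon$-optimal policy \cite{li}. Here $S$ is the number of states, $H=1/(1-\gamma)$ is the effective horizon, and $C$ measures how well the data cover one optimal policy.

We consider instead the objective obtained by applying the entropic risk measure (ERM) with parameter $\beta$ at every step. Write $\kappa=|\beta|H$. Bahrami, Mortensen and Talebi \cite{source} recently showed that, for small $\varepsilon$, its sample complexity lies between
\begin{equation}\label{eq:old}
\Omega\bigg(\frac{SCH\,(e^\kappa+e^{-\kappa}-2)}{\beta^2\varepsilon^2}\bigg)
\qquad\text{and}\qquad
\widetilde O\bigg(\frac{SCH^2\,(e^\kappa+e^{-\kappa}-2)}{\dmin\,\beta^2\varepsilon^2}\bigg),
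\end{equation}
where $\dmin$ is the smallest state occupancy of the optimal policy. A single rarely visited state makes the upper bound arbitrarily large. They posed two problems: to remove $1/\dmin$, and to close the gap of $H/\dmin$ in \eqref{eq:old}.

The difficulty is that coverage is measured under the true transition kernel, whereas estimation errors propagate under an exponentially tilted kernel. With discounting, the likelihood ratio between the two trajectory laws can grow geometrically in time. Distant, poorly covered states can then have a large effect on the initial value. We compute the exact worst-case balance between this growth and the discount, and show that it governs the minimax rate.

\subsection{Main Contributions and Paper Organization}

We define an exponent $p=p(\beta,\gamma)\ge2$ by a maximization in one variable, and give an algorithm, ERM-VI-KL, whose sample complexity (Theorem~\ref{thm:ub}) is
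\begin{equation}\label{eq:new}
\widetilde O\Bigg(SCH\,\min\bigg\{\Big(\frac{cH}{\varepsilon}\Big)^{p},\ \frac{e^{\kappa}}{u^{1-2/p}}\Big(\frac{H}{\varepsilon}\Big)^{2}\bigg\}\Bigg),
\qquad u=\min\{1,S\dmin\}.
\end{equation}
This holds for both signs of $\beta$ and all $\varepsilon\in(0,H]$. The constant $c$ is universal for $\gamma\ge1/2$. Up to logarithms, \eqref{eq:new} improves on the upper bound in \eqref{eq:old} by a factor of at least $SH$.

We have $p=2$ exactly when $|\beta|\le\beta_c(\gamma)$, where $H\beta_c(\gamma)\to\frac32+\log4\approx2.886$ as $\gamma\to1$. In that range \eqref{eq:new} becomes $\widetilde O(SCH^3/\varepsilon^2)$, which is free of $\dmin$ and matches the lower bound in \eqref{eq:old}.

Above the threshold, that lower bound is not tight. Theorem~\ref{thm:lb} shows that both terms in \eqref{eq:new} are necessary, up to logarithms and the value of $c$. In particular, no algorithm attains the rate $\varepsilon^{-2}$ there under single-policy concentrability alone.

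Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. The algorithm and its guarantee are in Section~\ref{sec:alg}, and the lower bound is in Section~\ref{sec:lb}. Section~\ref{sec:analysis} proves the upper bound from four lemmas, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the other proofs.

\section{Related Work}\label{sec:related}

\subsection{Risk-neutral Offline RL}
Pessimism allows learning from data that cover only an optimal policy \cite{rashidinejad,jin}. Li et al.\ \cite{li} introduced clipped concentrability and obtained the minimax rate. Their analysis combines the total variance argument of \cite{azar} with the leave-one-out construction of \cite{agarwal}. We use the latter as they do, and we need an exponential-moment version of the former. Wang, Xiong and Zou \cite{wangdro} implement pessimism by minimizing over a small set of kernels. Our algorithm does the same with the Kullback--Leibler (KL) balls of \cite{filippi}.

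\subsection{Risk-sensitive RL}
For discounted recursive ERM with a generative model, \cite{mortensen} proved that exponential dependence on $\kappa$ is necessary, and \cite{bahrami} obtained upper bounds with the matching factor $e^\kappa$. In finite horizon, exponentiating the value makes the Bellman equation linear \cite{fei}. Essakine and Vernade \cite{essakine} use this to obtain tight bounds for policy identification, and they interpret their bound through the tilted trajectory law. As pointed out in \cite{bahrami}, discounting destroys this linearity. We use a different transformation, which turns the ERM into an $L^p$ norm.

\subsection{Risk-sensitive Offline RL}
The closest work is \cite{source}. We keep its setting and its first step, a comparison with the pessimistic value of the optimal policy. Our lower bound also follows \cite{source} in applying Assouad's lemma to decision states that feed two absorbing states. Finite-horizon problems are treated in \cite{zhangpess,wangoce}.

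For $\beta>0$, recursive ERM is equivalent to a KL-regularized robust MDP, and \cite{zhangsoft} gives offline guarantees under all-policy coverage of perturbed kernels. Work on robust offline RL under partial coverage also builds perturbed kernels into the coverage coefficient \cite{shi,blanchet}. In the online setting, He et al.\ \cite{he} identify the ratio between worst-case and nominal visitation as a source of hardness, and assume it is bounded. We assume only nominal coverage and quantify the resulting cost.

\section{Background}\label{sec:background}

\paragraph{Notations.} For a distribution $Q\in\Delta(\cS)$ and a function $f$ on $\cS$, write $Qf=\sum_sQ(s)f(s)$. Scalar functions act on vectors entrywise, and $\|\cdot\|$ is the maximum norm. Throughout,
\[
H=\frac1{1-\gamma},\qquad b=|\beta|,\qquad \kappa=bH,\qquad c_\gamma=2\big(1+H\log(1/\gamma)\big).
\]
We have $c_\gamma\ge4$ always, and $c_\gamma\le5$ when $\gamma\ge1/2$. All unspecified constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on an upper bound for $c_\gamma$. They are therefore \emph{universal for $\gamma\ge1/2$}, and they never depend on $\beta$. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide polylogarithmic factors.

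\subsection{Entropic Risk Measure}
For $\beta\ne0$, the ERM of $v\in\R^S$ under $Q$ is
\[
\rho_Q(v)=-\beta^{-1}\log Qe^{-\beta v}.
\]
Positive $\beta$ models risk aversion and negative $\beta$ risk seeking. The map $\rho_Q$ is monotone and commutes with the addition of constants, so it is $1$-Lipschitz in $\|\cdot\|$.

\subsection{Discounted Markov Decision Processes with Entropic Risk}
A Markov decision process (MDP) has a state set $\cS$ of size $S$, an action set $\cA=\{1,\dots,A\}$, transition rows $P_{s,a}\in\Delta(\cS)$, known rewards $R(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Put $\rho_{s,a}=\rho_{P_{s,a}}$. The value $V^\pi\in[0,H]^S$ of a policy $\pi:\cS\to\cA$ is the fixed point of the monotone $\gamma$-contraction
\[
(\cT^\pi v)(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(v).
\]
Some such policy $\pi^\star$ is optimal at all states simultaneously \cite{bauerle}. We fix one and write $V^\star=V^{\pi^\star}$. For an initial distribution $\nu$, let $V^\pi(\nu)=\nu V^\pi$ and
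\[
d^\star(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP(s_t=s\mid s_0\sim\nu;\pi^\star).
\]
Let $\cS^\star$ be the support of $d^\star$, and let $\dmin=\min_{s\in\cS^\star}d^\star(s)$. This agrees with the definition in \cite{source} whenever the bound there is finite.

\subsection{Offline RL under Recursive ERM}
The learner receives $N$ independent triples $(s_i,a_i,s_i')$, where $(s_i,a_i)\sim\db$ for some $\db\in\Delta(\cS\times\cA)$ and $s_i'\sim P_{s_i,a_i}$. It may randomize, and it returns a policy $\widehat\pi:\cS\to\cA$. Its \emph{error} is $V^\star(\nu)-V^{\widehat\pi}(\nu)$. As in \cite{li,source}, coverage is measured by
\[
\Cc=\max_{s\in\cS^\star}\frac{\min\{d^\star(s),1/S\}}{\db(s,\pi^\star(s))}.
\]
Since $\min\{d^\star(s),1/S\}\ge d^\star(s)/S$, we always have $S\Cc\ge1$.

\section{The ERM-VI-KL Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$ and let $\ell=\log(64SAHN^2/\delta)$. Let $N(s,a)$ be the number of samples at $(s,a)$, and let $\widehat P_{s,a}$ be their empirical next-state distribution. Define
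\[
\cQ_{s,a}=\big\{Q\in\Delta(\cS):N(s,a)\,\KL(\widehat P_{s,a},Q)\le\ell\big\},
\qquad
\widehat\rho_{s,a}(v)=\min_{Q\in\cQ_{s,a}}\rho_Q(v),
\]
with $\cQ_{s,a}=\Delta(\cS)$ if $N(s,a)=0$. The radius has no factor $S$, so $\cQ_{s,a}$ need not contain $P_{s,a}$. Evaluating $\widehat\rho_{s,a}(v)$ means optimizing the linear function $Q\mapsto Qe^{-\beta v}$ over a KL ball, which reduces to a scalar search \cite{filippi}.

\paragraph{The pessimistic Bellman operator.} Let
\[
(\widehat\cT v)(s)=\max_{a}\big\{R(s,a)+\gamma\widehat\rho_{s,a}(v)\big\},
\qquad
(\widehat\cT^\pi v)(s)=R(s,\pi(s))+\gamma\widehat\rho_{s,\pi(s)}(v).
\]
Each $\widehat\rho_{s,a}$ is monotone, commutes with the addition of constants and vanishes at $0$. Hence both operators are monotone $\gamma$-contractions of $[0,H]^S$. Let $\widehat V^\star$ be the fixed point of $\widehat\cT$, and let $U$ be the fixed point of $\widehat\cT^{\pi^\star}$.

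\paragraph{The algorithm.} ERM-VI-KL has three steps.
\begin{enumerate}
\item Form the sets $\cQ_{s,a}$ and put $\widehat V_0=0$.
\item Compute $\widehat V_j=\widehat\cT\widehat V_{j-1}$ for $j=1,\dots,K$, where $K=\lceil H\log(HN)\rceil$.
\item Return $\widehat\pi(s)\in\arg\max_a\{R(s,a)+\gamma\widehat\rho_{s,a}(\widehat V_K)\}$.
\end{enumerate}
The choice of $K$ gives $\|\widehat V_K-\widehat V^\star\|\le1/N$. The algorithm does not use $\nu$, $\db$, $\Cc$ or $\dmin$.

\subsection{Performance Guarantee}

The exponent in our bounds is
\begin{equation}\label{eq:p}
p=\max\{2,p_0\},\qquad
p_0=1+\max_{0<z\le\kappa}\ \frac{b-(1-\gamma)z}{\log\dfrac{1-e^{-b-\gamma z}}{\gamma(1-e^{-z})}}.
\end{equation}

\begin{lemma}[The exponent]\label{lem:p}
\leavevmode
\begin{enumerate}
\item[(a)] $1+\kappa/c_\gamma\le p_0\le1+\kappa$. In particular, $p\asymp1+\kappa$.
\item[(b)] $p=2$ if and only if $|\beta|\le\beta_c(\gamma)$, where, with $\chi=\sqrt{1-\gamma+\gamma^2}$,
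\[
\beta_c(\gamma)=\log\frac{2(1+\chi)}{\gamma}-\gamma\log\big(2(\gamma+\chi)\big).
\]
\item[(c)] As $\gamma\to1$, $H\beta_c(\gamma)\to\frac32+\log4$. If $\kappa$ is held fixed, $p_0$ converges to the solution of
$p_0-1/p_0+2\log p_0=\kappa$.
\end{enumerate}
\end{lemma}

For $x>0$ and $u\in(0,1]$, define the rate function
\[
\Phi(x,u)=\min\big\{x^{1/p},\ e^{\kappa/2}\,u^{1/p-1/2}\,x^{1/2}\big\}.
\]

\begin{theorem}[Sample complexity of ERM-VI-KL]\label{thm:ub}
Let $\beta\ne0$, $\gamma\in(0,1)$ and $\Cc\le C$. Put $x=SCH/N$ and $u=\min\{1,S\dmin\}$. There is a constant $c_1$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:ub}
V^\star(\nu)-V^{\widehat\pi}(\nu)\le c_1H\min\Big\{(\ell^4x)^{1/p},\ (1+\kappa)^2\ell^2\,e^{\kappa/2}u^{1/p-1/2}x^{1/2}\Big\}.
\end{equation}
On the same event the error is $\lesssim\ell^4H\,\Phi(x,u)$. In particular, it is at most $\varepsilon$ whenever
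\[
N\ge\ell^4\,SCH\,\min\bigg\{\Big(\frac{c_1H}{\varepsilon}\Big)^p,\ \frac{(1+\kappa)^4e^\kappa}{u^{1-2/p}}\Big(\frac{c_1H}{\varepsilon}\Big)^2\bigg\}.
\]
\end{theorem}

\begin{remark}
The upper bound of \cite{source} is finite only if $\cS^\star=\cS$, in which case $u=S\dmin$. Since $e^\kappa+e^{-\kappa}-2\asymp\kappa^2e^\kappa/(1+\kappa)^2$, the second term above is smaller than their bound by the factor
\[
SH\,(S\dmin)^{-2/p}\ \ge\ SH,
\]
up to powers of $\ell$ and $1+\kappa$. The latter are also logarithmic, because $\kappa\lesssim\ell$ at the sample sizes their bound requires. For $p=2$ the factor equals $H/\dmin$, which is the whole gap in \eqref{eq:old}.
\end{remark}

\section{Sample Complexity Lower Bound}\label{sec:lb}

\begin{theorem}[Lower bound]\label{thm:lb}
There are constants $c_2,c_3>0$ with the following property. Let $\beta\ne0$, $\gamma\in(0,1)$, $A\ge2$ and $C\ge2$. Suppose that $x=SCH/N\le1$ and $S\ge c_2\lambda^2$, where $\lambda=\log(e/x)$. Fix any learner, which may know $R$, $\nu$ and $\db$.
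\begin{enumerate}
\item[(i)] There is an instance with $\Cc\le C$ on which, with probability at least $1/4$,
\[
V^\star(\nu)-V^{\widehat\pi}(\nu)\ge c_3H\,(x/\lambda^2)^{1/p}.
\]
\item[(ii)] For every $u\in(0,c_3/p]$, there is an instance with $\Cc\le C$ and $\min_{s\in\cS}d^\star(s)\ge u/S$ on which, with probability at least $1/4$,
\[
V^\star(\nu)-V^{\widehat\pi}(\nu)\ge c_3\lambda^{-5}H\,\Phi(x,u).
\]
\end{enumerate}
\end{theorem}

Under these hypotheses, the two theorems identify the minimax error up to logarithms. It is $Hx^{1/p}$ when only $\Cc$ is bounded, and $H\Phi(x,u)$ when also $S\dmin\ge u$. In terms of sample size, part (i) says that
\[
\widetilde\Omega\big(SCH\,(c_3H/\varepsilon)^p\big)
\]
samples are necessary when $\varepsilon/H$ is below a small constant and $S\gtrsim p^2\log^2(H/\varepsilon)$.

\begin{remark}
Take $A=C=2$ and $S\asymp\log^2N$. Part (i) gives an error of $N^{-1/p}$ up to logarithms. Hence, for $|\beta|>\beta_c(\gamma)$, no algorithm has sample complexity $\widetilde O\big(f(\beta,\gamma)\,\mathrm{poly}(S,A,\Cc)\,\varepsilon^{-2}\big)$, whatever the function $f$.
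\end{remark}

The hard instances place each decision state at the end of a leaky chain. The chain is traversed with discounted probability at most $h$, so the data need contain only a fraction of order $h$ of informative samples. Yet a fraction of order $h^{1/p_0}$ of any loss at the decision state reaches the start of the chain.

\section{Analysis: Proof of Theorem \ref{thm:ub}}\label{sec:analysis}

\subsection{Preliminaries}

To treat both signs of $\beta$ at once, we normalize values. For $v\in[0,H]$ let $\bar v=v/H$ if $\beta<0$, and $\bar v=1-v/H$ if $\beta>0$. Correspondingly, let $r=R$ or $r=1-R$. For $y\in[0,1]^S$ define
\[
\Psi_Q(y)=\kappa^{-1}\log Qe^{\kappa y},
\qquad
J_Q(y)=\kappa^{-1}\big(\Psi_Q(y)-Qy\big).
\]
In both cases,
\begin{equation}\label{eq:norm}
\overline{\rho_Q(v)}=\Psi_Q(\bar v),\qquad
\overline{R+\gamma\rho_Q(v)}=(1-\gamma)r+\gamma\Psi_Q(\bar v).
\end{equation}
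The rescaled risk premium $J$ plays the role of the variance in risk-neutral analyses. Put
\[
\eta(s,a)=\min\{1,\ell/N(s,a)\},\qquad
\xi(s,a)=\min\{1,\,64(1+\kappa)^2e^\kappa\eta(s,a)\}.
\]
Note that $\xi\ge\eta\ge1/N\ge e^{-\ell}$.

\begin{lemma}[Event $E$]\label{lem:E}
There is an event $E$ of probability at least $1-\delta$ on which, for all $(s,a)$,
\begin{align}
\widehat\rho_{s,a}(\widehat V_K)&\le\rho_{s,a}(\widehat V_K)+4/N,\label{eq:E1}\\
H^{-1}\big|\widehat\rho_{s,a}(U)-\rho_{s,a}(U)\big|&\le\sqrt{J_{P_{s,a}}(\bar U)\,\xi(s,a)}+\xi(s,a),\label{eq:E2}\\
N\db(s,a)\,\eta(s,a)&\le8\ell.\label{eq:E3}
\end{align}
\end{lemma}

\begin{lemma}[Pessimism]\label{lem:pess}
On $E$, we have $V^{\widehat\pi}\ge U-5H/N$.
\end{lemma}

The main step is a change of variable. With $\tau=1/((1+\kappa)\ell)$, define $\phi:[0,1]\to(0,1]$ by
\[
\phi(y)=\bigg(\frac{e^{\kappa(y+\tau)}-1}{e^{\kappa(1+\tau)}-1}\bigg)^{1/p}.
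\]
In this coordinate the ERM is an $L^p$ norm under the \emph{untilted} kernel. Definition \eqref{eq:p} makes the reward-and-discount step contract $p$-th powers of distances by essentially $\gamma$. The shift $\tau$ keeps $\phi'$ bounded.

\begin{lemma}[Change of variable]\label{lem:phi}
Let $\gamma_1=\gamma e^{1/(H\ell)}\le1$ and $G=2(1+\kappa)\ell$.
\begin{enumerate}
\item[(a)] $\phi(\Psi_Q(y))=\|\phi(y)\|_{L^p(Q)}$ for all $Q$ and all $y\in[0,1]^S$.
\item[(b)] For all $r,y,y'\in[0,1]$,
\[
\big|\phi((1-\gamma)r+\gamma y)-\phi((1-\gamma)r+\gamma y')\big|\le\gamma_1^{1/p}\,|\phi(y)-\phi(y')|.
\]
\item[(c)] $1\lesssim\phi'\le G/p$ on $[0,1]$.
\end{enumerate}
\end{lemma}

The next lemma is deterministic. It sums the one-step errors along the untilted chain without losing a factor of the horizon. We use the convention $0^0=1$.

\begin{lemma}[Error propagation]\label{lem:prop}
Let $(P_s)$ be a Markov kernel on a finite set. Let $r,y^\star,y,\widetilde y$ be functions with values in $[0,1]$, let $\xi$ take values in $[e^{-\ell},1]$, and write $J(s)=J_{P_s}(y)$. Suppose that, for all $s$,
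\begin{gather*}
y^\star(s)=(1-\gamma)r(s)+\gamma\Psi_{P_s}(y^\star),\qquad
y(s)=(1-\gamma)r(s)+\gamma\widetilde y(s),\\
\err(s):=|\widetilde y(s)-\Psi_{P_s}(y)|\le\sqrt{J(s)\xi(s)}+\xi(s).
\end{gather*}
Then $D=|\phi(y^\star)-\phi(y)|$ satisfies, for all $s$,
\[
D(s)^p\lesssim(1+\kappa)^2\ell^3\,\|D\|^{p-2}\ \E_s\sum_{t\ge0}\gamma^t\xi(s_t),
\]
where $\E_s$ refers to the chain with kernel $P$ started at $s$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:ub}}

\begin{proof}
The error is at most $H$, so we may assume $x\le1$. Work on the event $E$.

The set $\cS^\star$ is closed under the rows $P_s=P_{s,\pi^\star(s)}$. We apply Lemma~\ref{lem:prop} on $\cS^\star$ with
\[
y^\star=\overline{V^\star},\qquad y=\bar U,\qquad \widetilde y(s)=\overline{\widehat\rho_{s,\pi^\star(s)}(U)},
\]
and with $r,\xi,\eta$ evaluated at $(s,\pi^\star(s))$. Its hypotheses are \eqref{eq:norm} and \eqref{eq:E2}. For $s\in\cS^\star$ we obtain
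\begin{equation}\label{eq:key}
D(s)^p\lesssim(1+\kappa)^4e^\kappa\ell^3\,\|D\|^{p-2}\ \E_s\sum_{t\ge0}\gamma^t\eta(s_t),
\end{equation}
where the norm is taken over $\cS^\star$. By \eqref{eq:E3} and the definition of $\Cc$,
\[
\eta(s)\le\frac{8C\ell}{N}\max\Big\{\frac1{d^\star(s)},\,S\Big\}.
\]
Consequently,
\[
\E_\nu\sum_t\gamma^t\eta(s_t)=H\sum_{s\in\cS^\star}d^\star(s)\eta(s)\le16\ell x,
\qquad
\max_{s\in\cS^\star}\E_s\sum_t\gamma^t\eta(s_t)\le\frac{8\ell x}{u}.
\]
Let $\Gamma=c(1+\kappa)^4e^\kappa\ell^4x$ for a large enough constant $c$. Averaging \eqref{eq:key} over $\nu$, and separately maximizing it over $s$, gives
\[
\nu(D^p)\le\Gamma\|D\|^{p-2},\qquad \|D\|^2\le\Gamma/u.
\]
Since also $\|D\|\le1$, Jensen's inequality yields
\[
\nu D\le\big(\nu(D^p)\big)^{1/p}\le\min\big\{\Gamma^{1/p},\ \Gamma^{1/2}u^{1/p-1/2}\big\}.
\]
By Lemmas~\ref{lem:pess} and~\ref{lem:phi}(c),
\[
V^\star(\nu)-V^{\widehat\pi}(\nu)\le H\,\nu|y^\star-y|+5H/N\lesssim H\,\nu D+H/N.
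\]
The last term is absorbed because $1/N\le x\le x^{1/2}\le x^{1/p}$. Lemma~\ref{lem:p}(a) gives $((1+\kappa)^4e^\kappa)^{1/p}\le e^{5\kappa/p}\le e^{5c_\gamma}$. This proves \eqref{eq:ub}, and the sample size condition follows by solving for $N$.

It remains to derive the bound $\ell^4H\Phi(x,u)$. If $\kappa\le\ell$, it is immediate from \eqref{eq:ub}. If $\kappa>\ell$, then $e^\kappa x\ge1$, so $\Phi(x,u)=x^{1/p}$ and the first term of \eqref{eq:ub} suffices.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under single-policy concentrability, offline RL with recursive ERM has the risk-neutral sample complexity, up to logarithms, as long as $|\beta|\le\beta_c(\gamma)$. Beyond this threshold the risk parameter enters the exponent of $1/\varepsilon$, and a bound of order $\varepsilon^{-2}$ must pay the factor $(S\dmin)^{-(1-2/p)}$.

Three questions remain. We have not optimized the logarithmic factors. The constants in our error bounds are raised to the power $p$ when converted to sample sizes, so it would be useful to know them more precisely for large $\kappa$. Finally, our lower bound does not cover state spaces much smaller than $\log^2(N/(SCH))$, or values of $S\dmin$ above $c_3/p$.

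\begin{thebibliography}{99}
\small
\bibitem{source} A. Bahrami, O. Mortensen and M. S. Talebi. Provably efficient offline discounted reinforcement learning under recursive entropic risk. arXiv:2611.34840, 2026.
\bibitem{li} G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 2024.
\bibitem{rashidinejad} P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem{jin} Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{agarwal} A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
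\bibitem{wangdro} Y. Wang, J. Xiong and S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. arXiv:2305.13289, 2023.
\bibitem{filippi} S. Filippi, O. Capp\'e and A. Garivier. Optimism in reinforcement learning and Kullback--Leibler divergence. \emph{Allerton}, 2010.
\bibitem{mortensen} O. Mortensen and M. S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. Preprint, 2025.
\bibitem{bahrami} A. Bahrami, O. Mortensen and M. S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
\bibitem{fei} Y. Fei, Z. Yang, Y. Chen and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{essakine} A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
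\bibitem{zhangpess} D. Zhang, B. Lyu, S. Qiu, M. Kolar and T. Zhang. Pessimism meets risk: Risk-sensitive offline reinforcement learning. \emph{ICML}, 2024.
\bibitem{wangoce} H. Wang, B. Lyu, Z. Dai, S. Gao, D. Zhang and S. Qiu. Provably efficient risk-sensitive offline reinforcement learning via optimized certainty equivalents. arXiv:2610.21870, 2026.
\bibitem{zhangsoft} R. Zhang, Y. Hu and N. Li. Soft robust MDPs and risk-sensitive MDPs: Equivalence, policy gradient, and sample complexity. \emph{ICLR}, 2024.
\bibitem{shi} L. Shi and Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767, 2022.
\bibitem{blanchet} J. Blanchet, M. Lu, T. Zhang and H. Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning: Generic algorithm and robust partial coverage. arXiv:2305.09659, 2023.
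\bibitem{he} Y. He, Z. Liu, W. Wang and P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. arXiv:2511.05396, 2025.
\bibitem{bauerle} N. B\"auerle and A. Ja\'skiewicz. Markov decision processes with risk-sensitive criteria: An overview. \emph{Mathematical Methods of Operations Research}, 2024.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{honda} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
\bibitem{cover} T. M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem{orabona} F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099, 2021.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bound}

\subsection{Proof of Lemma \ref{lem:p}}\label{app:p}

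\begin{proof}
(a) Let $F(z)$ be the ratio in \eqref{eq:p}. Its numerator equals $(1-\gamma)(\kappa-z)$, and its denominator is at least $\log(1/\gamma)\ge1-\gamma$. Hence $F(z)\le\kappa-z$. At $z=\kappa/2$, concavity of $\log(1-e^{-z})$ bounds the denominator by
\[
\log\frac1\gamma+(1-\gamma)\frac{\kappa/2}{e^{\kappa/2}-1}\le(1-\gamma)\frac{c_\gamma}2.
\]
So $F(\kappa/2)\ge\kappa/c_\gamma$, which proves (a).

We record some facts for later use. Since $F(0+)=F(\kappa)=0$, the maximum is attained at some $z\in(0,\kappa)$. Fix such a $z$ and set
\begin{equation}\label{eq:q}
z'=b+\gamma z,\qquad q=\frac{e^z-1}{e^{z'}-1},\qquad \widetilde q=qe^{z'-z}=\frac{1-e^{-z}}{1-e^{-z'}}.
\end{equation}
Then $z<z'<\kappa$ and $0<q<\widetilde q<1$. The equations $F(z)=p_0-1$ and $F'(z)=0$ give
\begin{equation}\label{eq:foc}
\log\frac1{\gamma\widetilde q}=\frac{\kappa-z}{H(p_0-1)},\qquad
\gamma q=(\gamma\widetilde q)^{p_0},\qquad
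e^z-1=(p_0-1)H(1-\gamma q).
\end{equation}

(b) Suppose that $p_0=2$. Put $X=e^z-2$ and $X'=e^{z'}-2$, so that $X'>X>-1$. The last two identities in \eqref{eq:foc} become
\[
\frac{(X+2)^2}{X+1}=\gamma\frac{(X'+2)^2}{X'+1},\qquad \frac X{X+1}=\gamma\frac{X'}{X'+1}.
\]
The second shows that neither $X$ nor $X'$ is zero. Dividing gives $X+4/X=X'+4/X'$. Hence $XX'=4$, and both are positive. Substituting back gives $X^2+4(1-\gamma)X-4\gamma=0$. Therefore $e^z=2(\gamma+\chi)$ and $e^{z'}=2(1+\chi)/\gamma$, so $b=z'-\gamma z=\beta_c(\gamma)$.

For fixed $\gamma$, the function $F(t\kappa)$ extends continuously to $(t,b)\in[0,1]\times(0,\infty)$, so $p_0$ is continuous in $b$. By (a), it tends to $1$ as $b\to0$ and to infinity as $b\to\infty$. Since it can equal $2$ only at $\beta_c(\gamma)$, part (b) follows.

(c) The first claim follows from the expansion $\chi=1-(1-\gamma)/2+O((1-\gamma)^2)$. For the second, pass to a subsequence along which $(z,p_0)$ converges. By (a) and \eqref{eq:foc}, $e^z-1\ge p_0-1\ge\kappa/c_\gamma$, so in the limit $z>0$ and $p_0>1$. We compute the limit of $H(1-\gamma q)$ from the last identity in \eqref{eq:foc}, from the first two, and from \eqref{eq:q}. This gives
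\[
\frac{e^z-1}{p_0-1}=\frac{p_0(\kappa-z)}{p_0-1}=1+\frac{(\kappa-z)e^z}{e^z-1}.
\]
Thus $e^z=p_0^2$ and $\kappa-z=p_0-1/p_0$. The resulting equation has a unique solution, so the whole family converges.
\end{proof}

\subsection{Proof of Lemma \ref{lem:E}}

\begin{proof}
\textbf{Step 1: a fixed value function.}
Condition on the sampled state-action pairs. Fix $(s,a)$ with $n=N(s,a)\ge1$, and drop it from the notation. Let $v\in[0,H]^S$ be independent of the next states sampled at $(s,a)$. Put
\[
f=e^{\kappa(\bar v-\Psi_P(\bar v))}-1.
\]
Then $Pf=0$ and $\|f\|\le\kappa e^\kappa$. By Lemma~\ref{lem:J}(b), $\sigma^2:=Pf^2\le2\kappa^2e^\kappa J_P(\bar v)$.

By Lemma~\ref{lem:ball}, with probability at least $1-8Ne^{-\ell}$ there are $Q_1,Q_2\in\cQ$ with $Q_1f=0$ and $Q_2f^2=\sigma^2$. The first equality means $\rho_{Q_1}(v)=\rho_P(v)$, so
\begin{equation}\label{eq:fixed1}
\widehat\rho(v)\le\rho_P(v).
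\end{equation}

Suppose next that $n>\ell$, so that $\eta=\ell/n$. Since $\|\sqrt Q-\sqrt{\widehat P}\|_2^2\le\KL(\widehat P,Q)$, any $Q,Q'\in\cQ$ satisfy $\|\sqrt Q-\sqrt{Q'}\|_2\le2\sqrt\eta$. Comparison with $Q_2$ gives $\|\sqrt Qf\|_2\le\sigma+2\|f\|\sqrt\eta$ for all $Q\in\cQ$. Comparison with $Q_1$ then gives, by Cauchy--Schwarz,
\[
|Qf|\le\big\|\sqrt Q-\sqrt{Q_1}\big\|_2\big(\|\sqrt Qf\|_2+\|\sqrt{Q_1}f\|_2\big)\le4\sigma\sqrt\eta+8\|f\|\eta.
\]
Now $Qf=e^t-1$ with $t=\kappa(\Psi_Q(\bar v)-\Psi_P(\bar v))\in[-\kappa,\kappa]$, and $|t|\le(1+\kappa)|e^t-1|$ on this interval. Therefore
\begin{equation}\label{eq:fixed2}
H^{-1}|\widehat\rho(v)-\rho_P(v)|\le8(1+\kappa)\Big(\sqrt{e^\kappa J_P(\bar v)\eta}+e^\kappa\eta\Big).
\end{equation}
If $n\le\ell$, then $\eta=1$ and \eqref{eq:fixed2} is trivial. If $n=0$, both \eqref{eq:fixed1} and \eqref{eq:fixed2} are trivial.

\textbf{Step 2: leave-one-out.}
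We follow \cite{agarwal,li,source}. Take either of the operators $\widehat\cT$ and $\widehat\cT^{\pi^\star}$, and call its fixed point $W$. For $s\in\cS$ and $t\in[0,H]$, replace the $s$-th coordinate of the operator by the constant $t$. Let $W_{s,t}$ be the new fixed point. It does not depend on the next states sampled at $s$, and $W_{s,W(s)}=W$. Moreover,
\[
\|W_{s,t}-W_{s,t'}\|\le\max\{|t-t'|,\ \gamma\|W_{s,t}-W_{s,t'}\|\},
\]
so $\|W_{s,t}-W_{s,t'}\|\le|t-t'|$.

Apply Step 1 to $v=W_{s,t}$ for both operators, all $(s,a)$, and all multiples $t$ of $1/N$ in $[0,H]$. The total failure probability is at most $2\cdot SA\cdot2HN\cdot8Ne^{-\ell}=\delta/2$.

For each $s$, the vector $\widehat V_K$ is within $2/N$ of one of these $W_{s,t}$. Since $\widehat\rho$ and $\rho_P$ are $1$-Lipschitz, \eqref{eq:fixed1} gives \eqref{eq:E1}. Likewise, $U$ is within $1/N$ of one of them. The function $J_P$ is $2$-Lipschitz by Lemma~\ref{lem:J}(a), and $\eta\ge1/N$. So \eqref{eq:fixed2} gives
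\[
H^{-1}|\widehat\rho(U)-\rho_P(U)|\le8(1+\kappa)\sqrt{e^\kappa J_P(\bar U)\eta}+22(1+\kappa)e^\kappa\eta.
\]
This implies \eqref{eq:E2} when $\xi<1$. When $\xi=1$, \eqref{eq:E2} is trivial.

\textbf{Step 3: counts.}
Inequality \eqref{eq:E3} is trivial if $N\db(s,a)\le8\ell$. Otherwise, Chernoff's bound gives $N(s,a)\ge N\db(s,a)/2$ except with probability $e^{-\ell}$, and \eqref{eq:E3} follows. The union bound costs $SAe^{-\ell}\le\delta/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pess}}

\begin{proof}
The iterates start at $0$ and $\widehat\cT$ is monotone, so they are nondecreasing. By the choice of $\widehat\pi$ and by \eqref{eq:E1},
\[
\widehat V_K\le\widehat\cT\widehat V_K=\widehat\cT^{\widehat\pi}\widehat V_K\le\cT^{\widehat\pi}\widehat V_K+4/N.
\]
Thus $v=\widehat V_K-4H/N$ satisfies $v\le\cT^{\widehat\pi}v$, and iterating gives $v\le V^{\widehat\pi}$. Finally, $\widehat V_K\ge\widehat V^\star-1/N\ge U-1/N$, because $\widehat\cT\ge\widehat\cT^{\pi^\star}$.
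\end{proof}

\subsection{Proof of Lemma \ref{lem:phi}}

\begin{proof}
Part (a) holds because $\phi(y)^p$ is an affine function of $e^{\kappa y}$.

For the other parts, let $w(z)=e^z(1-e^{-z})^{1-p}$ and $\kappa'=\kappa(1+\tau)\le2\kappa$. With $z=\kappa(y+\tau)$, differentiation gives
\begin{equation}\label{eq:phiprime}
p\phi'(y)=\frac{\kappa\,\phi(y)}{1-e^{-z}},\qquad (p\phi'(y))^p=\frac{\kappa^p\,w(z)}{e^{\kappa'}-1}.
\end{equation}

(b) We first show that
\begin{equation}\label{eq:w}
\gamma^{p-1}w(c+\gamma z)\le w(z)\qquad\text{for all }z>0,\ c\in[0,b].
\end{equation}
The function $\log w$ is convex, so it suffices to consider $c\in\{0,b\}$. If $c+\gamma z\le z$, then \eqref{eq:w} follows from $1-e^{-c-\gamma z}\ge1-e^{-\gamma z}\ge\gamma(1-e^{-z})$. The remaining case is $c=b$ and $z<\kappa$. Taking logarithms, \eqref{eq:w} then says that the ratio in \eqref{eq:p} is at most $p-1$, which is true because $p\ge p_0$.

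The map $y\mapsto(1-\gamma)r+\gamma y$ sends $z$ to $br+\gamma z+b\tau$. Since $(\log w)'\le1$ and $b\tau\le1/(H\ell)$, \eqref{eq:w} gives
\[
\gamma^pw(br+\gamma z+b\tau)\le\gamma e^{b\tau}w(z)\le\gamma_1w(z).
\]
By \eqref{eq:phiprime}, this means $\gamma\phi'((1-\gamma)r+\gamma y)\le\gamma_1^{1/p}\phi'(y)$. Integrating proves (b).

(c) Since $1/(1-e^{-z})\le1+1/z$, we have $p\phi'\le\kappa+1/\tau\le G$. For $z\le\kappa'$ we have $w(z)\ge(1-e^{-\kappa'})^{1-p}$. By \eqref{eq:phiprime} and Lemma~\ref{lem:p}(a),
\[
p\phi'\ge\frac{\kappa\,e^{-\kappa'/p}}{1-e^{-\kappa'}}\ge e^{-2c_\gamma}\max\{\kappa,1/2\}\gtrsim p.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:prop}}

\begin{proof}
Set
\[
\vartheta=\frac1{35\ell},\qquad T=\lceil H\ell\rceil,\qquad \zeta=J-4\xi,\qquad Z_t=\sum_{j<t}\zeta(s_j).
\]
Let $\sigma$ be the minimum of $T$ and the first time $t$ at which $Z_t>1/\vartheta$. By Lemma~\ref{lem:J}(a), $\zeta\le J\le1/2$.

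\textbf{Step 1: a one-step inequality.}
By Lemma~\ref{lem:phi} and Minkowski's inequality,
\[
D(s)\le\gamma_1^{1/p}\big|\phi(\Psi_{P_s}(y^\star))-\phi(\widetilde y(s))\big|
\le\gamma_1^{1/p}\|D\|_{L^p(P_s)}+\frac Gp\err(s).
\]
For $t\ge0$, convexity gives $D^p\le t^p+pD^{p-1}(D-t)$. Taking $t=\gamma_1^{1/p}\|D\|_{L^p(P_s)}$, we get pointwise
\[
D^p\le\gamma_1P(D^p)+GD^{p-1}\big(\sqrt{J\xi}+\xi\big).
\]
Now use $GD^{p-1}\sqrt{J\xi}\le\vartheta JD^p+\frac{G^2}{4\vartheta}D^{p-2}\xi$ and $D\le1$ to obtain
\[
(1-\vartheta J)D^p\le\gamma_1P(D^p)+\Big(\frac{G^2}{4\vartheta}+G\Big)\|D\|^{p-2}\xi.
\]
Since $J,\xi\in[0,1]$, we have $e^{-2\vartheta\zeta}\le(1-\vartheta J)(1+16\vartheta\xi)\le1-\vartheta J+\xi$. Therefore
\begin{equation}\label{eq:onestep}
D^p\le e^{2\vartheta\zeta}\big(\gamma_1P(D^p)+\Lambda\|D\|^{p-2}\xi\big),
\qquad
\Lambda=\frac{G^2}{4\vartheta}+G+1\lesssim(1+\kappa)^2\ell^3.
\end{equation}

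\textbf{Step 2: the accumulated risk premium is small.}
Let $g=\psi(y)\in[0,1/2]$, with $\psi$ as in Lemma~\ref{lem:J}. We have
\[
|\Psi_{P_s}(y)-y(s)|\le\err(s)+|\widetilde y(s)-y(s)|\le J(s)/4+2\xi(s)+1/H.
\]
By Lemma~\ref{lem:J}(a), it follows that
\[
Pg\ge g+\tfrac34J-2\xi-1/H.
\]
Using $e^t\le1+t+t^2$ for $t\le1$, and then Lemma~\ref{lem:J}(b),
\[
\log P_se^{-g/16}\le-\frac{P_sg}{16}+\frac{\Var_{P_s}(g)}{256}
\le-\frac1{16}\Big(P_sg-\frac{J(s)}4\Big)
\le-\frac1{16}\Big(g(s)+\frac{\zeta(s)}2-\frac1H\Big).
\]
Hence $M_t=\exp\big(\frac1{16}(Z_t/2-g(s_t)-t/H)\big)$ is a supermartingale with $M_0\le1$. On $\{\sigma<T\}$ we have $Z_\sigma>35\ell$ and $\sigma\le H\ell$, so $M_\sigma\ge e^\ell$. Optional stopping gives
\begin{equation}\label{eq:stop}
\PP_s(\sigma<T)\le e^{-\ell}.
\end{equation}

\textbf{Step 3: unrolling.}
Let $Y_t=\gamma_1^te^{2\vartheta Z_t}D(s_t)^p$. By \eqref{eq:onestep},
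\[
Y_t\le\E[Y_{t+1}\mid s_0,\dots,s_t]+\Lambda\|D\|^{p-2}\gamma_1^te^{2\vartheta Z_{t+1}}\xi(s_t).
\]
For $t\le\sigma$ we have $Z_t\le1/\vartheta+1/2$, so $e^{2\vartheta Z_t}\le e^3$. We also have $\gamma_1^t\le e^2\gamma^t$, since $T\le2H\ell$. Summing over $t<\sigma$ and taking expectations gives
\[
D(s)^p\le e^5\|D\|^p\big(\gamma^T+\PP_s(\sigma<T)\big)+e^5\Lambda\|D\|^{p-2}\,\E_s\sum_{t\ge0}\gamma^t\xi(s_t).
\]
By \eqref{eq:stop}, $\gamma^T+\PP_s(\sigma<T)\le2e^{-\ell}\le2\xi(s)$. So the first term is at most twice the second.
\end{proof}

\section{Proof of the Minimax Lower Bound}

\subsection{Preliminary Facts}

Let $z,z',q,\widetilde q$ be as in \eqref{eq:q}. Appendix~\ref{app:p} shows that $\kappa/c_\gamma\le p_0-1\le\kappa-z$. Together with \eqref{eq:foc}, this gives
\begin{equation}\label{eq:facts}
\kappa-z\ge\frac\kappa{c_\gamma},\qquad
\gamma\widetilde q\ge e^{-c_\gamma/H},\qquad
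1-\gamma q\le\frac{c_\gamma p}H,\qquad
e^z\lesssim p^2.
\end{equation}

We use the following form of Assouad's lemma \cite[Theorem~2.12]{tsybakov}. Suppose that laws $\PP_\theta$, $\theta\in\{1,2\}^m$, satisfy $\KL(\PP_\theta,\PP_{\theta'})\le1/8$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator has expected Hamming error at least $3m/8$ for some $\theta$. The Hamming error is at most $m$, so for that $\theta$ it is at least $m/8$ with probability at least $1/4$.

\subsection{Proof of Theorem \ref{thm:lb}}

\begin{proof}
We specify rewards through $r$, so that $R=r$ if $\beta<0$ and $R=1-r$ if $\beta>0$. Call $W^\pi=\kappa\overline{V^\pi}\in[0,\kappa]^S$ the \emph{level} of $\pi$. By \eqref{eq:norm},
\begin{equation}\label{eq:level}
W^\pi(s)=b\,r(s,\pi(s))+\gamma\log P_{s,\pi(s)}e^{W^\pi}.
\end{equation}
High levels are preferred if $\beta<0$, and low levels if $\beta>0$. In both cases, a difference of levels is $b$ times the corresponding difference of values in absolute value.

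The construction has two parameters, $h\in(0,1/2]$ and $t\in(0,t_0]$, where $t_0=1/(3c_\gamma)\le1/12$. They are chosen in Step 6. Put $L=\log(e/h)$ and assume $S\ge8L^2$.

\textbf{Step 1: construction of the hard MDPs.}
Define
\[
B=\frac1{\gamma q}-1,\qquad \widetilde B=\frac1{\gamma\widetilde q}-1,\qquad \varsigma=\min\{1,BL\},\qquad
k=\bigg\lceil\frac{\log(1/h)}{\log(1+B/\varsigma)}\bigg\rceil.
\]
Since $\log(1+B/\varsigma)\ge\log(1+1/L)\ge1/(L+1)$, we have $1\le k\le L^2$. Let $m=\lfloor(S-2)/(k+1)\rfloor$, so that $m\ge S/(4L^2)$.

The MDP has $m$ chains with states $(i,0),\dots,(i,k)$, $1\le i\le m$, and $r=1$ on all of these. There is an absorbing state $\top$ with $r=1$, whose level is $\kappa$. All remaining states are absorbing with $r=0$, so their level is $0$. One of them is called $\bot$.

From $(i,j)$ with $j<k$, every action moves to $(i,j+1)$ with probability $q\varsigma$, stays with probability $q(1-\varsigma)$, and moves to $\bot$ with probability $1-q$.

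At the decision state $(i,k)$, each action stays with probability $q$, moves to $\top$ with some probability $\alpha$, and moves to $\bot$ with probability $1-q-\alpha$. For $g\in[z,\kappa]$, let
\[
\alpha(g)=\frac{e^g-1-q(e^{b+\gamma g}-1)}{e^\kappa-1}.
\]
Then $\alpha(z)=0$ and $\alpha(\kappa)=1-q$. Also $(e^\kappa-1)\alpha'(g)=e^g(1-\gamma qe^{b-(1-\gamma)g})$, and $q\le qe^{b-(1-\gamma)g}\le\widetilde q$. By \eqref{eq:facts},
\begin{equation}\label{eq:alpha}
\frac{e^g}{H(e^\kappa-1)}\le\alpha'(g)\le\frac{c_\gamma p\,e^g}{H(e^\kappa-1)}.
\end{equation}
So $\alpha(g)$ defines a valid row. By \eqref{eq:level}, playing this row gives the decision state the level $b+\gamma g\ge z'$.

Put $\omega=\min\{1,t_0\kappa\}$, $g_0=z+\omega$ and $g_1=g_0+\kappa t$. By \eqref{eq:facts}, $g_1\le\kappa-\omega$. Write $\alpha_j=\alpha(g_j)$. The \emph{good} row uses $\alpha_1$ if $\beta<0$ and $\alpha_0$ if $\beta>0$, and the \emph{bad} row uses the other value. For $\theta\in\{1,2\}^m$, the MDP $M_\theta$ assigns the good row to action $\theta_i$ at $(i,k)$, and the bad row to every other action there. We take $\pi^\star(i,k)=\theta_i$, and $\pi^\star=1$ elsewhere.

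\textbf{Step 2: the cost of a wrong action.}
Let $f(\xi)$ be the level of $(i,0)$ when $(i,k)$ has level $\xi$. The right-hand side of \eqref{eq:level} is convex and nondecreasing in $W^\pi$. Hence $f$ is a limit of convex nondecreasing iterates, and it has both properties.

If $\xi=z'$, then all states of the chain have level $z'$, by \eqref{eq:q}. Implicit differentiation of \eqref{eq:level} at this point gives
\[
f'(z')=\Big(\frac{\gamma\widetilde q\varsigma}{1-\gamma\widetilde q(1-\varsigma)}\Big)^k=(1+\widetilde B/\varsigma)^{-k}.
\]
We claim that $f'(z')\gtrsim h^{1/p_0}$. By \eqref{eq:foc}, $1+B=(1+\widetilde B)^{p_0}$. If $\varsigma=1$, then
\[
f'(z')=\gamma\widetilde q\,(1+B)^{-(k-1)/p_0}\ge e^{-c_\gamma}h^{1/p_0}.
\]
If $\varsigma=BL$, then $\widetilde B\le B/p_0$ gives $f'(z')\ge e^{-k/(p_0L)}\ge e^{-L/p_0}\ge h^{1/p_0}/e$. This proves the claim.

The two possible levels of $(i,k)$ are both at least $z'$ and differ by $\gamma\kappa t$. By convexity, a wrong action at $(i,k)$ lowers the value of $(i,0)$ by at least
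\begin{equation}\label{eq:cost}
b^{-1}f'(z')\gamma\kappa t\gtrsim H\,t\,h^{1/p_0}.
\end{equation}

\textbf{Step 3: offline distribution, concentrability and occupancy.}
Let $\nu$ be the mixture of the uniform law on $\{(i,0):1\le i\le m\}$, with weight $1-h$, and the uniform law on $\cS$, with weight $h$.

The occupancy of a state is at most $\E\gamma^{T_0}$, where $T_0$ is its hitting time. From $(i,0)$, this expectation for $(i,k)$ equals $(1+B/\varsigma)^{-k}\le h$. Therefore
\[
d^\star(i,k)\le\frac hm+\frac{h(k+1)}S\le\frac{2h}m.
\]
At each decision state, let $\db$ give mass $C^{-1}\min\{2h/m,1/S\}$ to each of the actions $1$ and $2$. At every other state, let it give mass $1/(SC)$ to action $1$. These masses total at most $2/C\le1$, and we add the remainder to $(\bot,1)$. Then $\db$ does not depend on $\theta$, and $\Cc\le C$.

Every state has a self-loop of probability at least $q(1-\varsigma)$. Since $\gamma qB=1-\gamma q$,
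\[
1-\gamma q(1-\varsigma)\le(1-\gamma q)(1+L)\le2c_\gamma pL/H.
\]
Counting only the time spent in the initial state, we obtain for all $s$
\begin{equation}\label{eq:occ}
S\,d^\star(s)\ge\frac{h(1-\gamma)}{1-\gamma q(1-\varsigma)}\ge u_0(h):=\frac h{2c_\gamma p\log(e/h)}.
\end{equation}

\textbf{Step 4: KL divergence between neighboring instances.}
By \eqref{eq:alpha},
\[
\min\{\alpha_0,\,1-q-\alpha_1\}\ge\frac{\omega e^z}{H(e^\kappa-1)},
\qquad
\alpha_1-\alpha_0\lesssim\frac{p\,e^{z+\kappa t}\kappa t}{H(e^\kappa-1)}.
\]
Bound the KL divergence by the $\chi^2$ divergence. In either direction, the divergence between the good and bad rows is at most
\[
(\alpha_1-\alpha_0)^2\Big(\frac1{\alpha_0}+\frac1{1-q-\alpha_1}\Big)
\lesssim\frac{p^2e^{z+2\kappa t}\kappa^2t^2}{H\omega(e^\kappa-1)}
\lesssim\frac{p^6t^2e^{-(1-2t)\kappa}}H.
\]
The last step uses $e^z\lesssim p^2$, $\omega\gtrsim\kappa/p$ and $e^\kappa-1\gtrsim\kappa e^\kappa/p$.

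Neighboring instances differ in two rows, each of sampling mass at most $2h/(mC)\le8hL^2/(SC)$. Hence there is a constant $c_4>0$ such that their data laws have KL divergence at most $1/8$ whenever
\begin{equation}\label{eq:cond}
h\,L^2p^6t^2e^{-(1-2t)\kappa}\le c_4x.
\end{equation}

\textbf{Step 5: reduction to estimating $\theta$.}
Let $\widehat\theta_i=\widehat\pi(i,k)$ if this action is $1$ or $2$, and let $\widehat\theta_i=1$ otherwise. If $\widehat\theta_i\ne\theta_i$, then $\widehat\pi$ plays a bad row at $(i,k)$. Assume \eqref{eq:cond}. By Assouad's lemma, for some $\theta$ this happens in at least $m/8$ chains with probability at least $1/4$. Each $(i,0)$ has initial mass at least $1/(2m)$, and $V^\star\ge V^{\widehat\pi}$ at all states. By \eqref{eq:cost}, on that event
\begin{equation}\label{eq:gen}
V^\star(\nu)-V^{\widehat\pi}(\nu)\gtrsim H\,t\,h^{1/p_0}.
\end{equation}

\textbf{Step 6: choice of the parameters.}
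Below, $c\le t_0$ is a sufficiently small constant. Each choice has $L\lesssim\lambda$, so $S\ge8L^2$ once $c_2$ is large. We take $c_3$ small enough that $u\le c_3/p$ implies $u\le u_0(1/2)$. To check \eqref{eq:cond}, note that $t\le1/12$ and $p\lesssim1+\kappa$ give
\[
p^6e^{-(1-2t)\kappa}\lesssim e^{-\kappa/2}.
\]

\emph{Case 1: $p_0\le2$.} Take $h=1/2$ and $t=c\sqrt x$. Then \eqref{eq:cond} holds, and \eqref{eq:gen} is of order $H\sqrt x$. Since $p=2$, this proves both (i) and (ii).

In the remaining cases, $p=p_0>2$.

\emph{Case 2: part (i).} Take $h=x/(2\lambda^2)$ and $t=c$. Then \eqref{eq:cond} holds, and \eqref{eq:gen} is of order $H(x/\lambda^2)^{1/p}$.

\emph{Case 3: part (ii) with $\kappa\ge2\lambda$.} Take $h=1/2$ and $t=c$. Since $e^{-\kappa/2}\le x$, condition \eqref{eq:cond} holds. The bound \eqref{eq:gen} is of order $H\ge H\Phi(x,u)$.

\emph{Case 4: part (ii) with $\kappa<2\lambda$.} Here $p\lesssim\lambda$. Let $h$ be the smallest number in $[x/2,1/2]$ with $u_0(h)\ge u$. By \eqref{eq:occ}, the occupancy requirement holds, and $h\lesssim\max\{x,\lambda^2u\}$. Take
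\[
t=c\lambda^{-4}\min\big\{1,\sqrt{e^\kappa x/h}\big\}.
\]
Then $\kappa t\le1$, so the left-hand side of \eqref{eq:cond} is $\lesssim\lambda^8ht^2e^{-\kappa}\le c^2x$. Now \eqref{eq:gen} gives
\[
V^\star(\nu)-V^{\widehat\pi}(\nu)\gtrsim\lambda^{-4}H\min\big\{h^{1/p},\ e^{\kappa/2}x^{1/2}h^{1/p-1/2}\big\}\gtrsim\lambda^{-5}H\,\Phi(x,u).
\]
The last inequality uses $h\ge x/2$ for the first term. For the second term it uses $h\lesssim\max\{x,\lambda^2u\}$ and $-1/2\le1/p-1/2\le0$.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}[The risk premium]\label{lem:J}
Let $\psi(t)=\kappa^{-2}\big(e^{-\kappa(1-t)}-1+\kappa(1-t)\big)$ for $t\in[0,1]$. Let $y\in[0,1]^S$, $Q\in\Delta(\cS)$ and $X=\kappa(y-\Psi_Q(y))$.
\begin{enumerate}
\item[(a)] We have $0\le\psi\le1/2$, $|\psi'|\le\min\{1,1/\kappa\}$ and $J_Q(y)=Q\psi(y)-\psi(\Psi_Q(y))$. Moreover, $0\le J_Q\le1/2$, and $J_Q$ is $2$-Lipschitz.
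\item[(b)] $Q(e^X-1)^2\le2\kappa^2e^\kappa J_Q(y)$ and $\Var_Q(\psi(y))\le4J_Q(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds on $\psi$ follow from $\psi(1)=0$ and $\psi'(t)=-\kappa^{-1}(1-e^{-\kappa(1-t)})$. In $Q\psi(y)-\psi(\Psi_Q(y))$, the exponential terms cancel and leave $J_Q(y)$. This gives the upper bound and the Lipschitz property. Nonnegativity is Jensen's inequality.

(b) Since $Qe^X=1$, we have $Q(e^X-1-X)=\kappa^2J_Q(y)$. For $|t|\le\kappa$,
\[
(e^t-1)^2=\int_0^t2e^v(e^v-1)\,dv\le2e^\kappa(e^t-1-t),
\]
which gives the first claim. Integrating $|e^v-1|\ge|v|/(1+\kappa)$ gives $t^2\le2(1+\kappa)(e^t-1-t)$ on the same interval. Hence
\[
\Var_Q(\psi(y))\le\min\{1,\kappa^{-2}\}\,\kappa^{-2}QX^2\le2(1+\kappa)\min\{1,\kappa^{-2}\}J_Q(y)\le4J_Q(y).\qedhere
\]
\end{proof}

The last lemma is known. It combines the duality of Honda and Takemura \cite{honda} with Cover's mixture bound \cite{cover}; see also \cite{orabona}. We include the short proof.

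\begin{lemma}[KL balls capture a given mean]\label{lem:ball}
Let $\widehat P$ be the empirical law of $n$ independent samples from $P\in\Delta(\cS)$, and fix $f\in\R^S$. With probability at least $1-2(n+1)e^{-\ell}$, there is $Q\in\Delta(\cS)$ with $Qf=Pf$ and $n\,\KL(\widehat P,Q)\le\ell$.
\end{lemma}

\begin{proof}
If $\widehat Pf=Pf$, take $Q=\widehat P$. By symmetry, it suffices to bound the probability of failure on $\{\widehat Pf>Pf\}$ by $(n+1)e^{-\ell}$. This event is null if $Pf=\min f$. Otherwise, rescale so that $Pf=0$ and $\min f=-1$.

Let $s_1,\dots,s_n$ be the samples. For $a\in[0,1]$, put $W(a)=\prod_{j}(1+af(s_j))$, so that $\E W(a)=1$. Let $a^*$ maximize $W$. For $t\in[0,1]$ and $a_0\in\{0,1\}$, we have $W(ta^*+(1-t)a_0)\ge t^nW(a^*)$. Therefore $\int_0^1W\ge W(a^*)/(n+1)$. By Markov's inequality, $W(a^*)\le e^\ell$ except with probability $(n+1)e^{-\ell}$.

Suppose that $\widehat Pf>0$. Then $a^*>0$, and all factors of $W(a^*)$ are positive. By optimality, $g=\widehat P[f/(1+a^*f)]$ is nonnegative, and it vanishes unless $a^*=1$. The measure $\widehat P/(1+a^*f)$, defined on the support of $\widehat P$, has total mass $1-a^*g=1-g$. Add mass $g$ at a minimizer of $f$ to obtain a distribution $Q$. Then $Qf=g-g=0$ and $n\,\KL(\widehat P,Q)\le\log W(a^*)$.
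\end{proof}

\end{document}
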